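Claude

*Autonomous unpublished manuscript*

*"once the sampling is fast enough, the best quantizer is determined by where the waveform stands still . . ."*

# Optimal Quantizers for Oversampled PCM

## Abstract

A bandlimited waveform is sampled at $R$ times the Nyquist rate, each sample is passed without dither through a nondecreasing $N$-level quantizer, and the result is smoothed by an ideal low-pass filter. Which quantizer gives the least mean-square error in the received waveform? Is it the one that is best for a single sample? We study these questions as $N\to\infty$. The input is a stationary Gaussian process with bounded spectral density, plus any independent bounded stationary bandlimited waveform.

The least error has order $N^{-2}(1/R+1/N)$. If $R/N\to0$, it is asymptotic to the Panter–Dite value divided by $R$. If $R/N\to\infty$, it is asymptotic to
$$\frac{\zeta(3)}{2\pi^2N^3}\Big(\int p(x,0)^{1/4}\,dx\Big)^4,$$
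where $p$ is the joint density of amplitude and slope, with time measured in Nyquist intervals. For Gaussian inputs the transition between the two laws is also determined. When $R/N$ is bounded away from zero, the quantizer that is best for a single sample is worse than the optimum by an unbounded factor.

## I. Introduction

The usual design of a quantizer for pulse code modulation (PCM) rests on an identity of Lloyd [9]: at the Nyquist rate, the noise power in the received waveform equals the mean-square error in one sample. Only the amplitude density $f$ then matters. For large $N$ the least error is $(\int f^{1/3})^3/(12N^2)$, and the best thresholds have density proportional to $f^{1/3}$. This is the law of Panter and Dite [10], proved in generality by Bucklew and Wise [3]. Abaya [1] starts from the same identity and shows how the optimal design can be estimated from observed amplitudes.

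Lloyd's identity fails when the sampling is faster. The receiver then rejects part of the error, and the rejected part depends on the quantizer. The designer must minimize the error power inside the signal band, which is no longer a sum of separate contributions from the quantizing intervals.

A good deal is known about the noise of a given quantizer. Bennett [2] computed the error spectrum of a fine uniform quantizer with Gaussian input. Claasen and Jongepier [4] modelled that spectrum for other inputs by means of the distribution of the slope, and Gray [7] surveyed exact results. At a fixed sampling rate, the errors of fine quantizers are asymptotically white under smoothness assumptions [13]. This gives the familiar gain of a factor $R$. The spectra in [2] and [4] indicate that, for a uniform quantizer, the gain stops at a floor proportional to the cube of the step. Related floors for finite frames are proved in [14]. These works do not minimize the noise over quantizers, and we know of no earlier asymptotic solution of that problem when $R$ grows with $N$.

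This paper gives a solution for the inputs described in the abstract. The sharp constant is found when $R/N\to0$ or $R/N\to\infty$, and for every limit of $R/N$ if the input is Gaussian. The main difficulty is the lower bound. Irregular thresholds and levels might make errors from neighboring intervals cancel in the filter, and it has to be shown that nothing is gained in this way. We express the noise through a quadratic form in the jumps of the quantizer. We then bound this form by the method with which Cohn and Kumar [5] proved the universal optimality of equally spaced points.

Section II describes the system and Section III poses the questions. Section IV proves five propositions and the main theorem. Section V applies the theorem to designs based on data.

## II. Oversampled PCM

An *$N$-level quantizer* is a nondecreasing function $Q$ on the real line with at most $N$ values. Its jump points are called *thresholds*. No nearest neighbor or centroid condition is imposed.

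Time is measured in Nyquist intervals, so the signal band is $(-\pi,\pi)$. Throughout the paper the input is
$$X(t)=Y(t)+G(t),\tag{2.1}$$
where $Y$ and $G$ are independent stationary processes with spectra in this band, and the following conditions hold.

* $G$ is Gaussian, with mean zero, positive variance and bounded spectral density $S$.
* The paths of $Y$ are bounded by a constant. By Bernstein's inequality, there is then a $B>0$ with $|Y|,|Y'|,|Y''|\le B$.

The choice $Y=0$ gives a Gaussian input. At the other extreme, $G$ may be an arbitrarily weak noise on a bounded signal. Ergodicity is not assumed.

A process written without an argument is evaluated at time 0. Let $f$ be the density of $X$, let $p$ be the joint density of $(X,X')$, and put $\beta=E\,G'^2$.

For $R\ge1$ the receiver forms
$$\tilde X(t)=\frac1R\sum_k Q\big(X(k/R)\big)\,\frac{\sin\pi(t-k/R)}{\pi(t-k/R)} .$$
Let $\varepsilon(x)=Q(x)-x$, and let $\nu_\varepsilon$ be the spectral measure of the process $\varepsilon(X(t))$, including its mean. Sampling folds this measure modulo $2\pi R$, and the filter retains the part in the band. The noise power $E|\tilde X(t)-X(t)|^2$ is therefore
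$$D_R(Q)=\nu_\varepsilon(I_R),\qquad I_R=(-\pi,\pi]+2\pi R\,\mathbb Z .\tag{2.2}$$
We take (2.2) as the definition, which fixes the convention for a spectral line at a band edge. We also allow $R=\infty$, with $I_\infty=(-\pi,\pi]$. For $R=1$, (2.2) is Lloyd's identity $D_1(Q)=E\,\varepsilon(X)^2$.

**Definition.** A continuous probability density $\lambda$ is *admissible* if $cf(x)^\alpha\le\lambda(x)\le Ce^{-c|x|}$ for some $c,C>0$ and $0<\alpha<1/3$. Its *$N$-level compander* has thresholds at the $i/N$ quantiles of $\lambda$, $1\le i<N$. The level of a bounded quantizing interval is its midpoint. The level of an unbounded one is its finite endpoint.

## III. Statement of the Problem

Let $D_R^*(N)$ be the infimum of $D_R(Q)$ over all $N$-level quantizers. The ratio $R$ may depend on $N$. A sequence $\{Q_N\}$ of $N$-level quantizers is *asymptotically optimal* if $D_R(Q_N)/D_R^*(N)\to1$. The *threshold measure* of $Q_N$ puts mass $1/N$ at each threshold. We ask three questions.

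(Q1) How does $D_R^*(N)$ behave as $N\to\infty$?

(Q2) Where do the thresholds of an asymptotically optimal sequence lie?

(Q3) Can such a sequence be designed from the amplitude distribution? If not, what should be estimated?

## IV. Development

All results will be invariant under a change of amplitude scale, so we assume $E\,G^2=1$. Let $\phi_t$ be the centered normal density with variance $t$, and write $\phi=\phi_1$. Since $G$ and $G'$ are independent,
$$f(x)=E\,\phi(x-Y),\qquad p(x,v)=E\,\phi(x-Y)\phi_\beta(v-Y').$$
It follows that
$$f(x)=e^{-x^2/2+O(1+|x|)},\qquad |(\log f)'(x)|\le|x|+B,\qquad cf(x)\le p(x,0)\le Cf(x).\tag{4.1}$$
Here and below, $c$ and $C$ are positive constants. They may depend on the source and on fixed auxiliary parameters, but not on $N$, $R$ or a summation index.

We begin with the inequality that favors equal steps. Its proof is the interpolation argument of Cohn and Kumar [5], with weights added. The statement is also close to classical results on the optimality of the rectangle quadrature rule [6].

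**Proposition 1.** Let $0<q<1$ and $\Theta(\theta)=\sum_{k\in\mathbb Z}q^{k^2}e^{ik\theta}$. For any angles $\theta_1,\dots,\theta_n$ and weights $c_1,\dots,c_n\ge0$,
$$\sum_{i,j}c_ic_j\Theta(\theta_i-\theta_j)\ge\Big(\sum_ic_i\Big)^2\sum_{m\in\mathbb Z}q^{m^2n^2}.$$

*Proof.* The case $n=1$ is an equality, so let $n\ge2$. Jacobi's triple product gives $\Theta(\theta)=F(\cos\theta)$, where
$$F(u)=\prod_{k\ge1}(1-q^{2k})\big[(1-q^{2k-1})^2+2q^{2k-1}(1+u)\big].$$
All derivatives of $F$, and hence all its divided differences, are nonnegative on $[-1,1]$.

List the numbers $\cos(2\pi j/n)$, $1\le j<n$, as $t_1\le\dots\le t_{n-1}$, and put $P_k(u)=\prod_{i\le k}(u-t_i)$. Let $P$ be the Hermite interpolant of $F$ at these nodes. By Newton's formula, $P$ is a nonnegative combination of $P_0,\dots,P_{n-2}$. Also,
$$F(u)-P(u)=F[t_1,\dots,t_{n-1},u]\,P_{n-1}(u)\ge0\qquad(-1\le u\le1),$$
because every node other than $-1$ is double.

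We claim that each $P_k(\cos\theta)$ has nonnegative Fourier coefficients. For $0\le l<n$ with $l\equiv n-1 \pmod 2$, let $\Pi_l$ be the monic polynomial whose zeros are the $l$ $n$-th roots of unity nearest to $-1$. The $q$-binomial theorem gives
$$\Pi_l(z)=\prod_{j=0}^{l-1}\big(z+e^{i\pi(2j-l+1)/n}\big)=\sum_{k=0}^lz^k\prod_{j=1}^k\frac{\sin(\pi(l-j+1)/n)}{\sin(\pi j/n)},$$
and these coefficients are positive. For $k\ge1$ and $z=e^{i\theta}$, the expression $(2z)^kP_k(\cos\theta)$ equals $\Pi_k(z)^2$ or $\Pi_{k-1}(z)\Pi_{k+1}(z)$, according to the parity of $k$. This proves the claim.

Thus $T(\theta)=P(\cos\theta)$ has degree less than $n$ and nonnegative Fourier coefficients. It satisfies $T\le\Theta$, with equality at $2\pi j/n$ for $1\le j<n$. Its constant coefficient is $T_0=n^{-1}\sum_{j=0}^{n-1}T(2\pi j/n)$. Therefore
$$\sum_{i,j}c_ic_j\Theta(\theta_i-\theta_j)\ge T_0\Big(\sum c_i\Big)^2+\big(\Theta(0)-T(0)\big)\sum c_i^2\ge\Big(\sum c_i\Big)^2\,\frac1n\sum_{j=0}^{n-1}\Theta(2\pi j/n).$$
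The last average is $\sum_mq^{m^2n^2}$. QED

Next we expand the noise in the orthonormal Hermite polynomials $h_n$. For any measurable function $\varepsilon$ of at most linear growth, write $\mathcal D(\varepsilon)=\nu_\varepsilon(I_R)$. Then $\mathcal D^{1/2}$ is a seminorm, and $\mathcal D(\varepsilon)\le E\,\varepsilon(X)^2$. Put
$$a_n(y)=E\,\varepsilon(y+G)h_n(G),\qquad b_n(y)=E\,G\,\varepsilon(y+G)h_n(G),$$
$$\kappa=\sqrt{n+1},\qquad \eta_n=\frac1R+\frac1\kappa,\qquad \eta=\frac1R+\frac1N .$$
The identity $(h_n\phi)'=-\kappa h_{n+1}\phi$ and the three-term recurrence give
$$a_n'=\kappa a_{n+1},\qquad a_n''=-\kappa^2a_n+\kappa b_{n+1}.\tag{4.2}$$
Norms and inner products of such functions refer to the random variables $a_n(Y)$ and $b_n(Y)$ in $L^2$.

In the expansion $\varepsilon(X(t))=\sum_na_n(Y(t))h_n(G(t))$, different terms are uncorrelated at all lags. The $n$-th term has spectral measure $\nu_n*S^{*n}$, where $\nu_n$ is the spectral measure of $a_n(Y(t))$. Hence
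$$\mathcal D(\varepsilon)=\sum_n\int w_n\,d\nu_n=\sum_n\langle W_na_n,a_n\rangle,\qquad w_n(\omega)=\Pr(\omega+Z_n\in I_R).\tag{4.3}$$
Here $Z_n$ is a sum of $n$ independent variables with density $S$. The operator $W_n$ filters stationary functionals of $Y$ with frequency response $w_n$. It is nonnegative.

The density $S$ is even, bounded and compactly supported, with variance $\beta$. By the nonuniform local limit theorem [11, Ch. VII], the density of $Z_n/\sqrt{n\beta}$ differs from $\phi(x)$ by at most $Cn^{-1/2}(1+x^2)^{-1}$. Thus, for $n\ge1$ and $|\omega-\omega'|\le\pi$,
$$|S^{*n}(\omega')-\phi_{\beta\kappa^2}(\omega)|\le C\kappa^{-2}(1+\omega^2/\kappa^2)^{-1}.\tag{4.4}$$
Integrating over the intervals of $I_R$ gives
$$\sup_\omega|w_n(\omega)-\bar w_n(\omega)|\le C\eta_n/\kappa,\tag{4.5}$$
where, by Poisson summation,
$$\bar w_n(\omega)=2\pi\sum_{j\in\mathbb Z}\phi_{\beta\kappa^2}(\omega-2\pi jR)=\frac1R\sum_{k\in\mathbb Z}e^{-\beta\kappa^2k^2/(2R^2)}\cos(\omega k/R).\tag{4.6}$$
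For $R=\infty$ the first sum has only the term $j=0$, and the second becomes an integral.

**Proposition 2.** Uniformly in $\varepsilon$ and $R$,
$$c\sum_n\eta_n\|a_n\|^2\le\mathcal D(\varepsilon)\le C\sum_n\eta_n\|a_n\|^2 .$$

*Proof.* By (4.5) and (4.6), $w_n\le C\eta_n$. This gives the upper bound.

For $|\omega|\le2B\kappa$, each term with $|j|\le\kappa/R$ in (4.6) is at least $c/\kappa$. Hence $w_n(\omega)\ge c\eta_n$ for these $\omega$, once $n$ is at least some fixed $n_0$. By (4.2),
$$\int\omega^2d\nu_n=E\big[a_n'(Y)^2Y'^2\big]\le B^2\kappa^2\|a_{n+1}\|^2 .$$
Chebyshev's inequality now gives
$$\int w_n\,d\nu_n\ge c\eta_n\big(\|a_n\|^2-\tfrac14\|a_{n+1}\|^2\big)\qquad(n\ge n_0).$$
Since $\eta_n\le2\eta_{n+1}$, summation yields $\sum_{n\ge n_0}\eta_n\|a_n\|^2\le C\mathcal D(\varepsilon)$.

For each $n<n_0$ we have $\Pr(|Z_n|<\pi)>0$, because the summands can nearly cancel in pairs. So $w_n\ge c$ on a fixed neighborhood of zero. Chebyshev's inequality gives $\|a_n\|^2\le C\mathcal D(\varepsilon)+C\|a_{n+1}\|^2$. Downward induction from $n_0$ finishes the proof. QED

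By (4.2), $a_n$ behaves like a sinusoid of frequency $\kappa$. The next result says that the filter accordingly sees the instantaneous frequency $\kappa Y'$.

**Proposition 3.** For $n\ge1$,
$$\|W_na_n-\bar w_n(\kappa Y')\,a_n\|\le C\,\frac{\eta_n}{\kappa}\,\ell_n,\qquad \ell_n=\|a_n\|+\|a_{n+1}\|+\|b_{n+1}\| .$$

*Proof.* Put $U(t)=a_n(Y(t))$ and $V=Y'(0)$. By (4.2),
$$U''(t)+\kappa^2V^2U(t)=\kappa^2\big(V^2-Y'(t)^2\big)U(t)+\kappa Y'(t)^2b_{n+1}(Y(t))+\kappa Y''(t)a_{n+1}(Y(t)).$$
Call the right side $H(t)$. Stationarity gives $\|H(t)\|\le C(\kappa^2|t|+\kappa)\ell_n$. By variation of constants, for $\tau\ge0$,
$$|U(\tau)+U(-\tau)-2\cos(\kappa V\tau)U(0)|\le\tau\int_{-\tau}^{\tau}|H(t)|\,dt .$$
The right side has norm at most $C\kappa^{-1}\big((\kappa\tau)^2+(\kappa\tau)^3\big)\ell_n$.

The filter with response $\bar w_n$ sends $U(0)$ to $R^{-1}\sum_ke^{-\beta\kappa^2k^2/(2R^2)}U(k/R)$. Summing the last estimate with these weights, or integrating if $R=\infty$, proves the assertion for that filter. The difference from $W_n$ is covered by (4.5). QED

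For a fine quantizer the important orders $n$ are comparable to $N^2$. We therefore write
$$\bar w_n(\kappa v)=\eta\,\Phi_{R/N}(\kappa^2/N^2,v),$$
where
$$\Phi_\gamma(u,v)=\frac{\gamma}{1+\gamma}\,\frac{2\pi}{\sqrt u}\sum_j\phi_\beta\Big(v-\frac{2\pi j\gamma}{\sqrt u}\Big)=\frac1{1+\gamma}\sum_ke^{-\beta uk^2/(2\gamma^2)}\cos\frac{kv\sqrt u}{\gamma},\tag{4.7}$$
$$\Phi_0(u,v)=1,\qquad \Phi_\infty(u,v)=2\pi u^{-1/2}\phi_\beta(v).$$
This function is jointly continuous for $\gamma\in[0,\infty]$, $u>0$ and $|v|\le B$. On that range it lies between $c\min(1,u^{-1/2})$ and $C\max(1,u^{-1/2})$.

For a measurable $\lambda\ge0$, define
$$J_\gamma(\lambda)=E\sum_{m\ne0}\frac{\Phi_\gamma(u_m,Y')}{u_m},\qquad u_m=\big(2\pi m\lambda(X)\big)^2 .\tag{4.8}$$
We set $J_\gamma(\lambda)=\infty$ if $\lambda$ vanishes on a set of positive measure. In particular,
$$J_0(\lambda)=\frac1{12}\int\frac{f(x)}{\lambda(x)^2}\,dx,\qquad J_\infty(\lambda)=\frac{\zeta(3)}{2\pi^2}\int\frac{p(x,0)}{\lambda(x)^3}\,dx .\tag{4.9}$$
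The first of these is Bennett's integral [2]. The next proposition extends it to every sampling rate. It is a rigorous counterpart, for companders, of the slope model in [4].

**Proposition 4.** Let $Q_N$ be the compander of an admissible density $\lambda$. If $R/N\to\gamma\in[0,\infty]$, then $N^2D_R(Q_N)/\eta\to J_\gamma(\lambda)<\infty$.

*Proof.* Finiteness follows from admissibility and the upper bound on $\Phi_\gamma$.

*Step 1 (tails).* Choose $3<d<1/\alpha$. Call a quantizing interval *inner* if it contains a point $x$ with $f(x)\ge N^{-d}$. All levels are $O(\log N)$. By (4.1), the other intervals contribute $O(N^{-d}\log^3N)=o(N^{-3})$ to $E\,\varepsilon(X)^2$, so their error may be discarded.

At such a point $x$ we have $|x|=O(\sqrt{\log N})$. For large $N$, $f$ therefore varies by at most a factor 2 within distance $1/\log N$ of $x$. Every quantizing interval has $\lambda$-mass $1/N$, and $\alpha d<1$. Hence an inner interval lies within that distance of $x$, and its length $\Delta$ is at most $C/(Nf^\alpha)$, with $f$ evaluated anywhere in it.

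Let $\varepsilon_k$ be the error restricted to the inner intervals with left endpoint in $[k,k+1)$. It has integral zero on each interval. Its primitive $\mathcal E_k$ thus vanishes outside these intervals, and on each of them $|\varepsilon_k|\le\Delta$ and $|\mathcal E_k|\le\Delta^2$. The coefficient $a_n$ of $\varepsilon_k$ is $\kappa$ times the coefficient of order $n+1$ of $\mathcal E_k$. Consequently
$$\sum_n\|a_n\|^2\le N^{-2}e^{-(1-2\alpha)k^2/2+C(1+|k|)},\qquad \sum_n\frac{\|a_n\|^2}{\kappa^2}\le N^{-4}e^{-(1-4\alpha)k^2/2+C(1+|k|)}.\tag{4.10}$$
Proposition 2 and the Cauchy–Schwarz inequality give
$$\mathcal D(\varepsilon_k)\le\eta N^{-2}e^{-(1-3\alpha)k^2/2+C(1+|k|)}.$$
The square roots of these bounds are summable in $k$. It is therefore enough to treat $\varepsilon=\sum_{-K\le k<K}\varepsilon_k$ for fixed $K$, and to obtain (4.8) with the expectation restricted to $|X|\le K$.

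*Step 2 (the central part).* Let $L$ be the distribution function of $\lambda$, and let $\psi(t)=\frac12-(t-\lfloor t\rfloor)$. Uniformly on bounded sets,
$$N\big(Q_N(x)-x\big)=\psi(NL(x))/\lambda(x)+o(1).$$
Fix $y$ and $s\ge0$. Put $r=e^{-s/N^2}$ and $G_r=rG+\sqrt{1-r^2}\,Z$, with $Z$ an independent standard normal variable. Then $N(G_r-G)\to\sqrt{2s}\,Z$. By the Riemann–Lebesgue lemma, $NL(y+G)$ modulo 1 is asymptotically uniform and independent of $(G,Z)$. The autocorrelation of $\psi$ is $\sum_{m\ne0}(2\pi m)^{-2}e^{2\pi imt}$. Hence
$$N^2\sum_na_n(y)^2r^n=N^2E\,\varepsilon(y+G)\varepsilon(y+G_r)\to\int_{-K}^K\phi(x-y)\sum_{m\ne0}\frac{e^{-s(2\pi m\lambda(x))^2}}{(2\pi m\lambda(x))^2}\,dx .$$
By the continuity theorem, the measures $N^2\sum_na_n(y)^2\delta_{\kappa^2/N^2}$ converge weakly to the measure with this Laplace transform. Their masses are bounded uniformly in $y$, and the limit is supported away from zero.

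Let $\delta>0$ be small. By (4.10) and $w_n\le C\eta_n$, the orders with $\kappa^2<\delta N^2$ contribute at most $C\sqrt\delta\,\eta N^{-2}$ to (4.3), with $C$ independent of $\delta$. Also $\sum\ell_n^2=O(N^{-2})$. By Proposition 3, the remaining orders contribute
$$\eta\,E\sum_{\kappa^2\ge\delta N^2}\Phi_{R/N}(\kappa^2/N^2,Y')\,a_n(Y)^2+O(\eta N^{-3}).$$
Apply weak convergence and bounded convergence, and then let $\delta\to0$. QED

We now turn to arbitrary quantizers.

**Proposition 5.** Suppose that $R/N\to\gamma\in[0,\infty]$. Let $Q_N$ be $N$-level quantizers whose threshold measures converge vaguely to a measure $\Lambda$. Let $\lambda$ be the density of the absolutely continuous part of $\Lambda$. Then $\liminf N^2D_R(Q_N)/\eta>0$. If $\gamma=0$, or $\gamma=\infty$, or $Y=0$, then
$$\liminf N^2D_R(Q_N)/\eta\ge J_\gamma(\lambda).$$

*Proof.* We may assume that the lower limit is finite, and pass to a subsequence that attains it. Throughout, $r=e^{-s/N^2}$ with $s>0$ fixed.

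*Step 1 (the jump measure).* Let $\mu=dQ_N$. This is a positive measure with fewer than $N$ atoms. Put
$$A_n(y)=\int h_n(x-y)\phi(x-y)\,d\mu(x).$$
Integration by parts gives $A_0=1+a_1$, and $A_n=\kappa a_{n+1}$ for $n\ge1$. Mehler's formula gives
$$\sum_nA_n(y)^2r^n=\iint\Gamma_r(x-y,x'-y)\,d\mu(x)\,d\mu(x'),\tag{4.11}$$
$$\Gamma_r(x,x')=\phi_{(1+r)/2}\Big(\frac{x+x'}2\Big)\,\phi_{2(1-r)}(x-x')>0 .$$
The same formula holds bilinearly for any two finitely supported signed measures. Since $\eta_n\ge\eta\min(1,N/\kappa)$, Proposition 2 implies
$$N^2\sum_n\|a_n\|^2r^n\le C_s,\qquad \sum_n\|A_n\|^2r^n\le C_s.\tag{4.12}$$

Proposition 2 also gives $\sum2^{-n}\|a_n\|^2\to0$. So there are points $y_N\in[-B,B]$ with $a_n(y_N)\to0$ for every $n$. All moments of the positive measures $\phi(x)\,dQ_N(x+y_N)$ then converge to the standard normal moments, and these measures converge weakly to $\phi(x)\,dx$. It follows that
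$$\mu(I)\to|I|\quad\text{for every bounded interval }I.\tag{4.13}$$

*Step 2 (remote jumps).* There are fewer than $N$ thresholds. Their absolute values therefore miss some open subinterval of $(\sqrt N,2\sqrt N)$ of length $N^{-1/2}$. Split $\mu=\mu^{\rm in}+\mu^{\rm out}$ at this gap. Use the same superscripts for the coefficients $A_n$ of the two parts, and for the coefficients $a_n,b_n$ of their distribution functions. Then $a_n=a_n^{\rm in}+a_n^{\rm out}$ for $n\ge2$. Since $\Gamma_r>0$, both parts obey the second bound in (4.12).

Let $\tilde A_n(y)$ be defined like $A_n(y)$ from the signed measure $(x-y)\,d\mu^{\rm in}(x)$. Positivity of $\Gamma_r$ gives $\sum\|\tilde A_n\|^2r^n\le C_sN$. Integration by parts gives $b_{n+1}^{\rm in}=(a_n^{\rm in}+\tilde A_n)/\kappa$. Thus, summing over any fixed range $\delta N^2\le n\le N^2/\delta$,
$$\sum\big(\|a_n^{\rm in}\|^2+\|a_n^{\rm out}\|^2\big)=O(N^{-2}),\qquad \sum(\ell_n^{\rm in})^2=O(N^{-1}).\tag{4.14}$$

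Let $x$ be an atom of $\mu^{\rm in}$, let $x'$ be an atom of $\mu^{\rm out}$, and let $|y|\le B$. Then $(x-x')^2\ge1/N$ and $(x+x'-2y)^2\le C(N+(x-x')^2)$. The formula for $\Gamma_r$ gives, for large $N$,
$$\frac{\Gamma_r(x-y,x'-y)}{\Gamma_{r^2}(x-y,x'-y)}\le2\exp\big(CN^{-2}(x+x'-2y)^2-cN^2(x-x')^2\big)\le Ce^{-cN}.$$
Together with (4.12), this yields
$$E\Big|\sum_nA_n^{\rm in}(Y)A_n^{\rm out}(Y)r^n\Big|\to0.\tag{4.15}$$

*Step 3 (passage to a limit).* Define measures in the variables $(u,v)\in[0,\infty)\times[-B,B]$ by
$$M_N=E\sum_{n\ge1}A_n^{\rm in}(Y)^2\,\delta_{(n/N^2,\,Y')},\qquad M_N'=E\sum_{n\ge0}A_n^{\rm in}(Y)A_n^{\rm out}(Y)\,\delta_{(n/N^2,\,Y')}.$$
After multiplication by $e^{-u}$, both have bounded total variation. By (4.15), $\int\chi(v)e^{-su}dM_N'\to0$ for every continuous $\chi$ and every $s>0$. The Stone–Weierstrass theorem shows that $M_N'\to0$ vaguely. Along a further subsequence, $M_N$ converges vaguely on $(0,\infty)\times[-B,B]$ to a positive measure $M$.

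Let $0\le\vartheta\le1$ be continuous with compact support in $(0,\infty)$. Since each $W_n$ is nonnegative, for large $N$ we have
$$D_R(Q_N)\ge\sum_n\vartheta(n/N^2)\,\mathrm{Re}\,\langle W_na_n^{\rm in},\,a_n^{\rm in}+2a_n^{\rm out}\rangle .$$
Replace $W_n$ by multiplication by $\bar w_n(\kappa Y')$. By Proposition 3 and (4.14), the error is $O(\eta N^{-5/2})$. For both parts, $a_n=A_{n-1}/\sqrt n$. Taking the limit in $N$ and then letting $\vartheta\uparrow1$, we obtain
$$\lim\frac{N^2D_R(Q_N)}{\eta}\ge\int\frac{\Phi_\gamma(u,v)}u\,dM.\tag{4.16}$$

We check that no mass is lost at $u=0$. We have $0\le A_0^{\rm in}\le A_0$ and $A_0\to1$ in $L^2$. By (4.13), $\liminf A_0^{\rm in}(y)\ge1$ for each $y$. Hence $A_0^{\rm in}\to1$ in $L^2$ as well. Take $s=1/\delta$ with $\delta\le1/2$. Positivity in (4.11) gives
$$M_N\{u\le\delta\}\le3\sum_{n\ge1}\|A_n^{\rm in}\|^2r^n\le3\sum_{n\ge1}\|A_n\|^2r^n+o(1)\le C\delta+o(1),$$
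with $C$ independent of $\delta$. The last step uses $ue^{-u/\delta}\le\delta e^{-u}$ and the first bound of (4.12) at $s=1$. Large values of $u$ are controlled by (4.12) at $s/2$. Therefore, for continuous $\chi\ge0$ and every $s>0$,
$$\int\chi(v)e^{-su}\,dM=\lim E\Big[\chi(Y')\sum_{n\ge0}A_n^{\rm in}(Y)^2r^n\Big]-E\,\chi(Y').\tag{4.17}$$

*Step 4 (counting the jumps).* Let $I$ be a bounded half-open interval of length $l$. Take $l'>l$ and $\rho>\Lambda(\bar I)$. For large $N$ there are at most $\lfloor\rho N\rfloor$ thresholds in $I$, and all belong to $\mu^{\rm in}$.

The periodization of $\phi_{2(1-r)}$ with period $l'$ is $\Theta(2\pi x/l')/l'$, with $q=\exp(-(1-r)(2\pi/l')^2)$. On $[-l,l]$ it differs from $\phi_{2(1-r)}$ by a quantity that tends uniformly to zero. Apply Proposition 1, adding zero weights if necessary, and use (4.13). Letting $l'\downarrow l$ and $\rho\downarrow\Lambda(\bar I)$, we find
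$$\liminf\iint_{I\times I}\phi_{2(1-r)}(x-x')\,d\mu(x)\,d\mu(x')\ge l\sum_{m\in\mathbb Z}e^{-s(2\pi m\Lambda(\bar I)/l)^2}.$$

Partition the line into intervals of length $l$. In (4.11) for $\mu^{\rm in}$, retain only pairs of atoms that lie in the same interval. As $l\to0$, the ratio $\Lambda(\bar I)/l$ for the interval containing $x$ tends to $\lambda(x)$ for almost every $x$. Fatou's lemma gives, for each $y$,
$$\liminf\sum_nA_n^{\rm in}(y)^2r^n\ge\int\phi(x-y)\sum_{m\in\mathbb Z}e^{-s(2\pi m\lambda(x))^2}dx .$$
Insert this in (4.17) and use Fatou's lemma again. The term $m=0$ cancels, leaving
$$\int\chi(v)e^{-su}\,dM\ge E\Big[\chi(Y')\sum_{m\ne0}e^{-su_m}\Big],\tag{4.18}$$
with $u_m$ as in (4.8). The left side is finite, so $\lambda>0$ almost everywhere.

*Step 5 (conclusion).* By (4.18), $M\ne0$. Since $\Phi_\gamma>0$, (4.16) proves the first assertion.

In each of the three stated cases there is a representation
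$$\frac{\Phi_\gamma(u,v)}u=\chi(v)\int_0^\infty e^{-su}g(s)\,ds,\qquad \chi,g\ge0 .$$
For $\gamma=0$, take $\chi=g=1$. For $\gamma=\infty$, take $\chi=\phi_\beta$ and $g(s)=4\sqrt{\pi s}$. For $Y=0$ and $0<\gamma<\infty$, only $v=0$ occurs. By (4.7) we may then take $\chi=1$ and
$$g(s)=(1+\gamma)^{-1}\,\#\{k\in\mathbb Z:\ \beta k^2\le2\gamma^2s\}.$$
Integrating (4.18) against $g(s)\,ds$ shows that the right side of (4.16) is at least $J_\gamma(\lambda)$. QED

Questions (Q1) and (Q2) can now be answered.

**Theorem 1.** Let the input satisfy the conditions stated with (2.1), and let $N\to\infty$.

(a) For all large $N$ and all $1\le R\le\infty$,
$$\frac c{N^2}\Big(\frac1R+\frac1N\Big)\le D_R^*(N)\le\frac C{N^2}\Big(\frac1R+\frac1N\Big).$$

(b) If $R/N\to0$, then
$$RN^2D_R^*(N)\to\frac1{12}\Big(\int f(x)^{1/3}dx\Big)^3 .$$

(c) If $R/N\to\infty$, then
$$N^3D_R^*(N)\to\frac{\zeta(3)}{2\pi^2}\Big(\int p(x,0)^{1/4}dx\Big)^4 .$$
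The companders with density proportional to $p(x,0)^{1/4}$ are asymptotically optimal.

(d) If $Y=0$ and $R/N\to\gamma\in(0,\infty)$, then
$$RN^2D_R^*(N)\to\inf_\lambda\int\frac{f(x)}{2\pi^2\lambda(x)^2}\sum_{m\ge1}\frac1{m^2}\sum_{k\in\mathbb Z}\exp\Big(-\frac{2\pi^2\beta m^2k^2\lambda(x)^2}{\gamma^2}\Big)dx,$$
where the infimum is over probability densities.

In cases (b) and (c), the threshold measures of every asymptotically optimal sequence converge weakly. The limit has density proportional to $f^{1/3}$ in case (b), and to $p(\cdot,0)^{1/4}$ in case (c).

*Proof.* Every subsequence has a further subsequence along which $R/N$ converges in $[0,\infty]$ and the threshold measures of given quantizers converge vaguely. The limiting $\lambda$ has $\int\lambda\le1$. Propositions 4 and 5 hold along subsequences, so they give (a).

For the lower bounds in (b) and (c), apply Proposition 5 and Hölder's inequality. For a positive function $w$,
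$$\int w\lambda^{-j}\ge\Big(\int w^{1/(j+1)}\Big)^{j+1}\qquad\text{whenever }\int\lambda\le1 .$$
We use $w=f$, $j=2$ in (b), and $w=p(\cdot,0)$, $j=3$ in (c). Equality holds only for the probability density $\lambda^*$ proportional to $w^{1/(j+1)}$.

In case (c), $\lambda^*$ is admissible by (4.1), and Proposition 4 gives the matching upper bound. In case (b), put $\lambda_0(x)=e^{-|x|}/2$. The density $(1-\delta)\lambda^*+\delta\lambda_0$ is admissible, and its value of $J_0$ is at most $(1-\delta)^{-2}J_0(\lambda^*)$. Let $\delta\to0$.

For an asymptotically optimal sequence, the equality case shows that every vague limit of the threshold measures has absolutely continuous part $\lambda^*$. This part already has mass one. So there is no singular part and no escape of mass, which proves the last assertion.

In case (d), $R\eta\to1+\gamma$, and the displayed integral is $(1+\gamma)J_\gamma(\lambda)$. Its integrand is $f(x)$ times a continuous decreasing function of $\lambda(x)$ that is comparable to $\lambda^{-2}+\lambda^{-3}$. Proposition 5 therefore gives the lower bound.

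For the upper bound, take a probability density $\lambda$ with $J_\gamma(\lambda)<\infty$. Choose continuous compactly supported probability densities $\lambda_k\to\lambda$ almost everywhere. The densities $(1-\delta)\lambda_k+\delta\lambda_0$ are admissible. By dominated convergence, their values of $J_\gamma$ tend to $J_\gamma(\lambda)$ as $k\to\infty$ and then $\delta\to0$. Proposition 4 completes the proof. QED

Part (c) has a simple interpretation. While the waveform sweeps across thresholds, the error oscillates quickly and the filter removes it. The error that reaches the receiver is produced when the slope is nearly zero.

## V. Applications

We now take up (Q3), for the inputs of Theorem 1. The procedures studied in [1] estimate a quantizer that minimizes the error in one sample. Under fast sampling this target is not even of the right order.

**Corollary 1.** Let $Q_N$ minimize $E(Q(X)-X)^2$ among $N$-level quantizers. If $\liminf R/N>0$, then $D_R(Q_N)/D_R^*(N)\to\infty$.

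*Proof.* The quantizer $Q_N$ is optimal for $R=1$, so its limiting threshold density $\lambda$ is proportional to $f^{1/3}$. By (4.1), $p(x,0)/\lambda(x)^3$ is bounded below by a positive constant on the whole line. Thus $J_\infty(\lambda)=\infty$, and Proposition 5 gives $N^3D_\infty(Q_N)\to\infty$. Finally, $D_R\ge D_\infty$ by (2.2), while $D_R^*(N)=O(N^{-3})$ by Theorem 1(a). QED

No other rule based on the amplitude distribution alone is asymptotically optimal for all these inputs. To see this, let $Y(t)=\cos(\omega t+\theta)$, with $\theta$ uniform and $0\le\omega<\pi$. The density $f$ does not depend on $\omega$, while
$$p(x,0)=E\,\phi(x-\cos\theta)\,\phi_\beta(\omega\sin\theta).$$
Convolution with $\phi$ is injective, so this function is proportional to $f$ only when $\omega=0$. By Theorem 1, when $R/N\to\infty$ no sequence of quantizers is asymptotically optimal for both $\omega=0$ and $\omega=1$.

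A consistent design becomes possible when slopes are observed too. Take $n$ independent observations of $(X,X')$, and let $\hat p_n$ be their Gaussian kernel density estimate with bandwidth $n^{-1/8}$. Let $\hat\lambda_n$ be the probability density proportional to
$$l_n(x)=\big(\hat p_n(x,0)+n^{-1/10}\big)^{1/4}\,e^{-(|x|-\log n)_+}.$$
This density is admissible. Denote its $N$-level compander by $\hat Q_{n,N}$.

**Corollary 2.** If $R/N\to\infty$, then with probability 1
$$\lim_{n\to\infty}\ \lim_{N\to\infty}\ \frac{D_R(\hat Q_{n,N})}{D_R^*(N)}=1 .$$

*Proof.* The density $p$ is Lipschitz, so the bias of $\hat p_n$ is uniformly $O(n^{-1/8})$. Integration by parts bounds the random error by $Cn^{1/4}$ times the uniform error of the bivariate empirical distribution function. The latter is almost surely $O(\sqrt{\log\log n/n})$ [8]. Hence, almost surely, $\sup|\hat p_n-p|\le n^{-1/10}$ for all large $n$.

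Using the Gaussian tails in (4.1) for $|x|>\log n$, we obtain for large $n$
$$p(x,0)^{1/4}\le l_n(x)\le p(x,0)^{1/4}+(2n^{-1/10})^{1/4}e^{-(|x|-\log n)_+}.$$
Thus $\int l_n\to\int p(x,0)^{1/4}dx$ and $\int p(x,0)\,l_n(x)^{-3}dx\le\int p(x,0)^{1/4}dx$. By (4.9), $J_\infty(\hat\lambda_n)$ tends to the constant in Theorem 1(c). Proposition 4 identifies the inner limit as the ratio of $J_\infty(\hat\lambda_n)$ to that constant. QED

As a last example, let $Y=0$ and let $G$ have variance $\sigma^2$. When $R/N\to\infty$, an asymptotically optimal design puts its thresholds at the quantiles of a normal law with variance $4\sigma^2$, whatever the shape of the spectrum. The classical rule uses variance $3\sigma^2$. For a flat spectrum, $\beta=\pi^2\sigma^2/3$, and Theorem 1 gives
$$D_R^*(N)\sim\frac{\sqrt3\,\pi\sigma^2}{2RN^2}\quad(R/N\to0),\qquad D_R^*(N)\sim\frac{16\sqrt3\,\zeta(3)\,\sigma^2}{\pi^2N^3}\quad(R/N\to\infty).$$
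The two expressions cross near $R=0.8N$. In the second regime an added bit gains 9 dB, and faster sampling gains nothing to first order.

If $Y=0$ and $S>0$ almost everywhere in the band, a better linear receiver does not change these asymptotics. Take $\sigma=1$. An affine change of levels, which the receiver can undo, brings any nonconstant quantizer to $a_0=a_1=0$. The error process is then uncorrelated with the input. Its folded spectral density $V$ has integral $D=D_R(Q)$ over the band, and $V\le CD$ by (4.4) and Proposition 2.

Write $D^*=D_R^*(N)$ and $V^*=VD^*/D\le V$. The error of the best linear receiver, the Wiener filter, is
$$\int_{-\pi}^{\pi}\frac{SV}{S+V}\,d\omega\ \ge\ \int_{-\pi}^{\pi}\frac{SV^*}{S+V^*}\,d\omega\ \ge\ D^*-CD^*\int_{-\pi}^{\pi}\frac{CD^*}{S+CD^*}\,d\omega=(1-o(1))D^*,$$
uniformly in $Q$.

## VI. Conclusion

For a Gaussian bandlimited input with bounded spectral density, plus an independent bounded stationary bandlimited waveform, optimal PCM changes character when the oversampling ratio passes the number of levels. Well below that point, the amplitude density and the cube-root rule govern the design. Well above it, the noise is of order $N^{-3}$, and the thresholds follow the fourth root of the joint density at zero slope. That density can be estimated from data, and the resulting design is strongly consistent in the sense of Corollary 2.

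When $R/N$ has a finite positive limit and the input is not Gaussian, we have obtained the order of the least noise and the exact asymptotic noise of admissible companders, but not the optimal constant. The representation used in Step 5 of Proposition 5 need not exist there. Our lower bounds do not cover dither, feedback, or nonlinear receivers such as those of [12].
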